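# Reducing the second-order variance of corrected v-fold cross-validation for M-estimators without further fits

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Burman (1989) found that the variance of bias-corrected $v$-fold cross-validation exceeds that of ordinary cross-validation by $(v-1)^{-1}\gamma_1n^{-2}$. We give a second correction, computed from the same fits, for a fixed number $v\ge3$ of equal folds. It leaves the bias exactly unchanged for every fitting method. For regular M-estimators assessed by their own loss, including $L^1$ regression, it replaces a positive coefficient $(v-1)^{-1}\gamma_1$ by a strictly smaller one. The new coefficient is at most $6\{\operatorname{tr}H/(v-1)\}^2$, where $H$ is the covariance of the standardized score, and it is zero when $v\ge d+2$, where $d$ is the number of parameters. In the last case, under a further smoothness condition, one run has the variance of ordinary cross-validation up to $o(n^{-2})$. A normal location example shows that neither the order $v^{-2}$ nor the threshold $d+2$ can be improved by procedures which have bias $o(n^{-1})$ and correct the apparent error using only loss differences from the same number of linearly independent refits.

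*Some key words:* Control variate; M-estimator; Ordinary cross-validation; Partition variance; Trace estimation; $v$-fold cross-validation.

## 1. INTRODUCTION

Ordinary cross-validation needs $n$ refits, and so it is usually replaced by $v$-fold cross-validation with a small $v$. This adds bias, and it adds variance because the answer depends on the partition. Burman (1989) introduced a correction which reduces the bias to $O(n^{-2})$. His Theorem 6·2 and Corollary 6·3 put the additional variance of the corrected estimate at $(v-1)^{-1}\gamma_1n^{-2}$.

Later work has made this cost more precise. Arlot & Lerasle (2016) computed the variance exactly in least-squares density estimation and again found a term proportional to $(v-1)^{-1}$. O'Connell & Speiser (2026) obtained a general variance identity for averages of held-out losses. They deduced, under conditions on the learner, that a given number of fits is best spent on one run with as many folds as possible. The estimates in these papers are all linear in the losses. Approximate leave-one-out methods (Rahnama Rad & Maleki, 2020; Nobel, LeJeune & Candès, 2024) avoid the folds, but they need derivatives of the fitting procedure.

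We show that Burman's term can be reduced, and often removed, by a nonlinear use of the losses which his estimate already requires. The new estimate needs no additional fits and no derivatives, and it has exactly his bias. For regular M-estimators assessed by their own loss, its variance at order $n^{-2}$ is smaller for every $v\ge3$ whenever $\gamma_1>0$. The additional variance at that order is bounded by a multiple of $v^{-2}$ rather than $v^{-1}$, and it disappears once $v$ exceeds the number of parameters by two.

The idea comes from numerical linear algebra. The optimism of the apparent error is asymptotically a trace (Stone, 1977), and Burman's estimate behaves like the Monte Carlo trace estimate of Girard (1989) and Hutchinson (1990). Meyer et al. (2021) and Persson, Cortinovis & Kressner (2022) improved that estimate by subtracting a low-rank approximation. Our correction is modelled on the XNysTrace estimate of Epperly, Tropp & Webber (2024), for which the order $v^{-2}$ and exactness at low rank are known when one has exact matrix-vector products with independent normal vectors. Here the vectors are dependent fold indicators, and the refits give the products only approximately. We construct a correction which is nevertheless exactly centred, derive its effect on the variance, and prove that the effect is a reduction whatever the spectrum. A different control variate, for cross-validation by normal randomization in the normal means problem, is given by Chattopadhyay, Liu & Panigrahi (2026).

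Section 2 defines the estimate, § 3 describes its variance and § 4 gives examples. Conclusions are drawn in § 5. The theorems are stated in § 6 and proved in the Appendix.

## 2. CORRECTED v-FOLD CROSS-VALIDATION AND A SECOND CORRECTION

### 2·1. *General description*

Let $\mathcal Z_n=(Z_1,\dots,Z_n)$ be a random sample from $F$, with empirical distribution $F_n$. Write $Gf=\int f\,dG$, and let $T(z,G)$ be the loss at $z$ of the fit computed from the distribution $G$. The prediction error and the apparent error are
$$
s_n=FT(\cdot,F_n),\qquad A_n=F_nT(\cdot,F_n).
$$
The ordinary cross-validated estimate of $s_n$ is denoted by $\mathrm{CV}_{nn}$.

Throughout, $v\ge3$ is fixed and $n=vm$. The folds $I_1,\dots,I_v$ form a uniformly random partition into sets of size $m$, independent of the data. Let $\bar F_{n\alpha}$ and $F_{n\alpha}$ be the empirical distributions inside and outside $I_\alpha$. Burman's estimate and its average over all partitions are
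$$
\mathrm{CV}^*_{nv}=A_n+v^{-1}\sum_{\alpha}(\bar F_{n\alpha}-F_n)T(\cdot,F_{n\alpha}),\qquad
\overline{\mathrm{CV}}_{nv}=E(\mathrm{CV}^*_{nv}\mid\mathcal Z_n).
$$
The second is what one obtains by repeating the procedure indefinitely.

### 2·2. *The table of losses*

Computing $\mathrm{CV}^*_{nv}$ involves the loss of every fit at every observation. Arrange this information in the $n\times v$ matrices with entries
$$
x_{i\alpha}=m^{-1/2}\{1(i\in I_\alpha)-v^{-1}\},\qquad
y_{i\alpha}=(v-1)m^{1/2}\{T(Z_i,F_{n\alpha})-T(Z_i,F_n)\},
$$
and put $M=x^{\rm T}y$. Let $u_{\alpha\beta}\in\mathbb R^v$ have entries $2^{-1/2}$ and $-2^{-1/2}$ in positions $\alpha$ and $\beta$, and zeros elsewhere. We write ave for the average over all pairs $\alpha<\beta$. Since
$$
\operatorname{ave}\,u_{\alpha\beta}u_{\alpha\beta}^{\rm T}=(v-1)^{-1}(I-v^{-1}11^{\rm T})\tag{2·1}
$$
and $x1=0$, we have
$$
n(\mathrm{CV}^*_{nv}-A_n)=(v-1)^{-1}\operatorname{tr}M=\operatorname{ave}\,u_{\alpha\beta}^{\rm T}Mu_{\alpha\beta}.\tag{2·2}
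$$
Thus Burman's estimate is built from contrasts between pairs of folds. We use the other $v-2$ fits to predict the random part of each contrast.

### 2·3. *The second correction*

Fix a pair $\alpha<\beta$, and let $J$ be the set of the other $v-2$ folds. Let $y_J$ consist of the corresponding columns of $y$, and let $M_J$ be the corresponding principal submatrix of $M$. Define
$$
b=y_J^{\rm T}xu_{\alpha\beta},\qquad W=([M_J]_++\epsilon_nI)^{-1}.
$$
Here $[M_J]_+$ is obtained by symmetrizing $M_J$ and replacing its negative eigenvalues by zero, and $\epsilon_n>0$ is a constant. Let $N$ be the sample covariance matrix, with divisor $2m-1$, of the rows of $y_J$ indexed by $I_\alpha\cup I_\beta$. The proposed estimate is
$$
\mathrm{CV}^\dagger_{nv}=\mathrm{CV}^*_{nv}-n^{-1}\operatorname{ave}\,C_{\alpha\beta},\qquad
C_{\alpha\beta}=b^{\rm T}Wb-\operatorname{tr}(WN).\tag{2·3}
$$
The ridge $\epsilon_n$ should tend to zero slowly; $\epsilon_n=1/\log n$ is admissible in all our examples. The additional work is $O(nv^2+v^5)$ arithmetic operations.

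Given the data and the folds in $J$, the matrices $W$ and $N$ are fixed and $bb^{\rm T}$ has mean $N$. Hence $C_{\alpha\beta}$ has mean exactly zero, whatever the fitting method.

## 3. STABILITY OF THE ESTIMATES

For an M-estimator assessed by its own loss, a first-order expansion has the form
$$
y_{i\alpha}\doteq c_\alpha+\langle\phi(Z_i),X_\alpha\rangle,\qquad X_\alpha=\sum_jx_{j\alpha}\phi(Z_j),
$$
where $\phi$ is the centred score, standardized by the inverse square root of the Hessian. Let $H$ be the covariance of $\phi(Z_1)$. Then $\operatorname{tr}H/n$ is the optimism to be estimated, and Burman's constant is $\gamma_1=2\operatorname{tr}H^2$.

In the limit each contrast in (2·2) is $|U|^2$, with $U\sim N(0,H)$. The second correction changes it to
$$
|U-PU|^2+\operatorname{tr}(PH),
$$
where $P$ projects on the span of the other $v-2$ vectors $X_\gamma$. The part of the trace lying in that span is now evaluated without Monte Carlo error. Theorem 6·2 gives
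$$
\begin{aligned}
\operatorname{var}(\mathrm{CV}^*_{nv}-s_n)&=\operatorname{var}(\overline{\mathrm{CV}}_{nv}-s_n)+(v-1)^{-1}\gamma_1n^{-2}+o(n^{-2}),\\
\operatorname{var}(\mathrm{CV}^\dagger_{nv}-s_n)&=\operatorname{var}(\overline{\mathrm{CV}}_{nv}-s_n)+\kappa_vn^{-2}+o(n^{-2}),
\end{aligned}
$$
where, if $H\ne0$,
$$
\kappa_v<\frac{\gamma_1}{v-1},\qquad \kappa_v\le\frac{6(\operatorname{tr}H)^2}{(v-1)^2},\qquad \kappa_v=0\iff\operatorname{rank}H\le v-2.
$$
For smooth $T$ we may replace $\overline{\mathrm{CV}}_{nv}$ by $\mathrm{CV}_{nn}$; see Corollary 6·3.

The first inequality is the delicate one. The correction lowers the variance of each contrast, but it also creates dependence between contrasts, and we must show that the gain exceeds the loss.

The loss of interest may differ from the loss used in fitting. If both are recorded, a variant of (2·3) still removes the partition term when $v\ge d+2$; see Theorem 6·4.

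## 4. SOME EXAMPLES

In the first two examples $z=(Y,B)$, where $B\in\mathbb R^d$ is a bounded vector of regressors. The parameter ranges over a compact set which has the population minimizer $\theta_0$ in its interior. The model need not be correct.

*Example 1: Least squares.* Suppose that $Y$ is bounded and $E(BB^{\rm T})$ is nonsingular. Proposition 6·5 applies with $a=1$. Condition 2 also holds, because the fit is locally a smooth function of the second moments. Hence $v\ge d+2$ gives
$$
\operatorname{var}(\mathrm{CV}^\dagger_{nv}-s_n)=\operatorname{var}(\mathrm{CV}_{nn}-s_n)+o(n^{-2}).
$$
Four folds suffice for a straight line, and ten for eight parameters. For a correct straight-line model with constant error variance $\sigma^2$, Burman's four-fold estimate has additional variance $16\sigma^4/(3n^2)$ to this order.

*Example 2: $L^1$ regression.* Suppose that $E(Y^2)<\infty$, that the conditional density $f(\cdot\mid B)$ of $Y$ is bounded and Lipschitz uniformly in $B$, and that $D=2E\{f(B^{\rm T}\theta_0\mid B)BB^{\rm T}\}$ is nonsingular. The error in linearizing the loss over a step $t$ is at most $2|B^{\rm T}t|\,1(|Y-B^{\rm T}\theta_0|\le|B^{\rm T}t|)$, whose mean square is $O(|t|^3)$. So Proposition 6·5 applies with $a=\frac12$. One run with $v\ge d+2$ has the variance of infinitely many runs up to $o(n^{-2})$, and no density estimate is needed.

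Ordinary cross-validation is not a suitable benchmark here. For the median and even $n$, the difference $\mathrm{CV}_{nn}-A_n$ is half the central spacing, so that $n(\mathrm{CV}_{nn}-A_n)$ has an exponential limit. By contrast, $n(\mathrm{CV}^\dagger_{nv}-A_n)$ converges in mean square to the constant $\operatorname{tr}H$, even for $v=3$.

*Example 3: Quadratic contrasts.* Let $\psi$ be a bounded function with values in a separable Hilbert space, and let $T(z,G)=|G\psi|^2-2\langle\psi(z),G\psi\rangle$. This includes least-squares density estimation by projection on a bounded basis, and it allows $H$ to have infinite rank. Conditions 1 and 2 hold with $\phi=2^{1/2}(\psi-F\psi)$ and zero remainder.

## 5. CONCLUSIONS

The additional variance in Burman's theorem is not a necessary cost of using $v$ folds. Under the conditions of § 6, the second correction reduces it at no cost in bias or in fits. For regular M-estimators with at most $v-2$ parameters, repeating the folds then gains nothing at order $n^{-2}$.

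The gain is greatest when $H$ has few large eigenvalues. When it has many more than $v$ eigenvalues of equal size, Theorem 6·6 shows that little can be gained by any method of this kind.

The statement about bias is exact, but those about variance are asymptotic, with $v$ and the model fixed. They concern the term of order $n^{-2}$; the leading term of order $n^{-1}$ is unchanged. We have not studied small samples, where the choice of $\epsilon_n$ may matter.

## 6. SOME TECHNICAL RESULTS

We write $|\cdot|$ for Euclidean, Hilbert and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The proofs do not rely on Burman's expansions.

**THEOREM 6·1.** *For every $T$, $n=vm$ and $\epsilon_n>0$, we have $E(\mathrm{CV}^\dagger_{nv}\mid\mathcal Z_n)=\overline{\mathrm{CV}}_{nv}$. Consequently, whenever the moments exist,*

(a) $E(\mathrm{CV}^\dagger_{nv}-s_n)=E(\mathrm{CV}^*_{nv}-s_n)$,

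(b) $\operatorname{var}(S-s_n)=\operatorname{var}(\overline{\mathrm{CV}}_{nv}-s_n)+E\{\operatorname{var}(S\mid\mathcal Z_n)\}$ *for $S=\mathrm{CV}^*_{nv}$ and $S=\mathrm{CV}^\dagger_{nv}$.*

*Condition 1.* There is a function $\phi$ with values in a separable Hilbert space $\mathcal H$, with $F\phi=0$ and $F|\phi|^{12}<\infty$, such that
$$
y_{i\alpha}=c_\alpha+\langle\phi(Z_i),X_\alpha\rangle+e_{i\alpha},\qquad X_\alpha=\sum_jx_{j\alpha}\phi(Z_j).\tag{6·1}
$$
Here the random variable $c_\alpha$ does not depend on $i$, and
$$
r_n=\max_{\alpha,\beta}\Big\|\sum_ix_{i\alpha}e_{i\beta}\Big\|_6+\max_\alpha\Big\|\Big(n^{-1}\sum_ie_{i\alpha}^2\Big)^{1/2}\Big\|_6\to0.
$$
Also $E(A_n-s_n)^2<\infty$.

Let $H$ be the covariance operator of $\phi(Z_1)$, and put $\gamma_1=2\operatorname{tr}H^2$. Let $\Xi$ be a random linear map from $\mathbb R^v$ to $\mathcal H$, with $\Xi1=0$, which sends an orthonormal basis of $1^\perp$ to independent $N(0,H)$ vectors. For a unit vector $u\perp1$, let $P_u$ be the orthogonal projection on $\Xi(\{1,u\}^\perp)$. Define
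$$
t(u)=|(I-P_u)\Xi u|^2+\operatorname{tr}(P_uH),\qquad \kappa_v=\operatorname{var}\{\operatorname{ave}\,t(u_{\alpha\beta})\}.
$$

**THEOREM 6·2.** *Assume Condition 1, and let $\epsilon_n\to0$ with $r_n=o(\epsilon_n^2)$. Then*

(a) $\operatorname{var}(\mathrm{CV}^*_{nv}-s_n)=\operatorname{var}(\overline{\mathrm{CV}}_{nv}-s_n)+(v-1)^{-1}\gamma_1/n^2+o(n^{-2})$,

(b) $\operatorname{var}(\mathrm{CV}^\dagger_{nv}-s_n)=\operatorname{var}(\overline{\mathrm{CV}}_{nv}-s_n)+\kappa_v/n^2+o(n^{-2})$,

(c) $\kappa_v<(v-1)^{-1}\gamma_1$ *if $H\ne0$,*

(d) $\kappa_v\le\{2(\operatorname{tr}H)^2+4\operatorname{tr}H^2\}/(v-1)^2$,

(e) $\kappa_v=0$ *if and only if $\operatorname{rank}H\le v-2$.*

The comparison with ordinary cross-validation needs more smoothness.

*Condition 2.* We have $T(z,G)=\tau(z,G\psi)$, where $\tau$ is bounded and $\psi$ is a bounded function with values in a separable Hilbert space. On some ball about $F\psi$, the function $\tau(z,\cdot)$ has three continuous derivatives, bounded uniformly in $z$.

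**COROLLARY 6·3.** *Under the assumptions of Theorem 6·2 and Condition 2,*
$$
\operatorname{var}(\mathrm{CV}^\dagger_{nv}-s_n)=\operatorname{var}(\mathrm{CV}_{nn}-s_n)+\kappa_v/n^2+o(n^{-2}).
$$

Next, let the fits be assessed by $T$, and let $T'$ be a second loss for the same fits, in practice the one used in fitting. Let $y'$ be its table. Compute $W$ and $b'$ from $y'$ as in § 2·3, and compute $b$ from $y$. Take $N$ to be the sample cross-covariance matrix of the rows of $y'_J$ and $y_J$ in $I_\alpha\cup I_\beta$. In (2·3) use $C_{\alpha\beta}=b^{\rm T}Wb'-\operatorname{tr}(WN)$.

**THEOREM 6·4.** *Theorem 6·1 holds for this estimate. Suppose further that $T'$ satisfies Condition 1 with $\operatorname{rank}H\le v-2$. Suppose that $T$ satisfies it with the same $X_\alpha$, but with $\phi(Z_i)$ in the inner product in (6·1) replaced by $\chi(Z_i)$, where $F\chi=0$ and $F|\chi|^{12}<\infty$. If $\epsilon_n\to0$ and both remainders are $o(\epsilon_n^2)$, then*
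$$
\operatorname{var}(\mathrm{CV}^\dagger_{nv}-s_n)=\operatorname{var}(\overline{\mathrm{CV}}_{nv}-s_n)+o(n^{-2}).
$$

The following result specifies what we mean by a regular M-estimator. Let $\Omega\subset\mathbb R^d$ be compact and let $p$ be a continuous penalty, possibly zero. Let $\theta(G)$ be a measurable minimizer over $\Omega$ of $G\ell(\cdot,\theta)+p(\theta)$, and put $\rho(\theta)=F\ell(\cdot,\theta)+p(\theta)$.

**PROPOSITION 6·5.** *Suppose that $\ell(z,\cdot)$ is Lipschitz uniformly in $z$, that $\rho$ has a unique minimizer $\theta_0$ interior to $\Omega$, and that $F\ell(\cdot,\theta_0)^2<\infty$. Suppose that, for some $0<a\le1$, some positive definite $D$ and some bounded $\dot\ell$,*
$$
\rho(\theta_0+t)-\rho(\theta_0)=\tfrac12t^{\rm T}Dt+O(|t|^{2+a}),\qquad Fg(\cdot,t)^2=O(|t|^{2+2a}),
$$
*where $g(z,t)=\ell(z,\theta_0+t)-\ell(z,\theta_0)-t^{\rm T}\dot\ell(z)$. Then $T(z,G)=\ell\{z,\theta(G)\}$ satisfies Condition 1 with $\phi=D^{-1/2}(\dot\ell-F\dot\ell)$ and $r_n=O(n^{-c})$ for every $c<a/4$. In particular $\operatorname{rank}H\le d$.*

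*If a loss $\ell_1$ satisfies the same Lipschitz, moment and mean-square conditions, then $\ell_1\{z,\theta(G)\}$ has the expansion required in Theorem 6·4, with $\chi=D^{-1/2}(\dot\ell_1-F\dot\ell_1)$ and the same rate.*

Finally we give a lower bound. A *$k$-refit procedure* first fits the whole sample. It then chooses, one after another, finitely many probability vectors $w_j$ on the sample, such that the vectors $w_j-n^{-1}1$ span at most $k$ dimensions. After each choice it observes the $n$ differences $T(Z_i,F_{w_j})-T(Z_i,F_n)$, where $F_{w_j}$ is the reweighted empirical distribution. Its choices depend only on the differences already seen and on independent randomization. It reports $A_n$ plus a function of the differences and the randomization. Both $\mathrm{CV}^*_{nv}$ and $\mathrm{CV}^\dagger_{nv}$ are of this form with $k=v-1$.

**THEOREM 6·6.** *Let $Z_i\sim N(0,I_d)$ and $T(z,G)=\frac12|z-\int z'\,dG(z')|^2$, so that Condition 1 holds with $H=I_d$ and $r_n=0$. Let $d\ge k$, and let $S_n$ be $k$-refit procedures, the same in dimensions $d$ and $d+2$, with $E(S_n-s_n)=o(n^{-1})$ in both. Then, in dimension $d$,*
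$$
\liminf n^2E(S_n-\mathrm{CV}_{nn})^2\ \ge\ \frac{4(d-k+1)(d-k+2)}{k(2d-k+3)}.\tag{6·2}
$$

In this model $\mathrm{CV}^*_{nv}$ and $\mathrm{CV}^\dagger_{nv}$ are unbiased, and for them the left-hand side equals $(v-1)^{-1}\gamma_1$ and $\kappa_v$ respectively. With $k=v-1$ the bound is positive whenever $v\le d+1$, so the threshold in Theorem 6·2(e) cannot be lowered in this class. For $d=2k$ it exceeds $(\operatorname{tr}H)^2/(3k^2)$, so the order in Theorem 6·2(d) cannot be improved. For fixed $k$ and large $d$ it is asymptotic to Burman's value $2d/k$.

## APPENDIX

### *Proofs of theorems*

### A·1. *Proof of Theorem 6·1*

Condition on the data and on the folds in $J$. This fixes $y_J$, $M_J$, $W$ and $N$, and leaves $I_\alpha$ a uniformly random half of the remaining $2m$ indices. Let $a_i$ be the rows of $y_J$ at these indices, written as columns. Then $b=(2m)^{-1/2}\sum\sigma_ia_i$, where $\sigma_i=1$ on $I_\alpha$ and $\sigma_i=-1$ on $I_\beta$. Since $E(\sigma_i\sigma_j)=-1/(2m-1)$ for $i\ne j$,
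$$
E(bb^{\rm T})=(2m-1)^{-1}\sum(a_i-\bar a)(a_i-\bar a)^{\rm T}=N.
$$
Hence $E(C_{\alpha\beta}\mid\mathcal Z_n)=0$. Parts (a) and (b) follow because $s_n$ is a function of $\mathcal Z_n$.

### A·2. *Proof of Theorem 6·2(a) and (b)*

Put $\Theta_n^*=n(\mathrm{CV}^*_{nv}-A_n)$ and $\Theta_n=n(\mathrm{CV}^\dagger_{nv}-A_n)$. We may take $\mathcal H$ to be the closure of the range of $H$, since $\phi(Z_1)$ lies there almost surely. The $c_\alpha$ cancel from $M$, $b$ and $N$. A subscript 0 denotes a quantity computed with all $e_{i\alpha}=0$.

*Removing the remainder.* Let $X$ be the map with columns $X_\alpha$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\||X|\|_{12}=O(1)$. The matrix $M_0=X^{\rm T}X$ is nonnegative definite, and $\||M-M_0|\|_6=O(r_n)$. The map $[\cdot]_+$ is the projection on a closed convex cone and hence a contraction, so
$$
|W-W_0|\le\epsilon_n^{-2}|M-M_0|.
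$$
Write $N=LL^{\rm T}$, where $L$ has columns $(a_i-\bar a)/(2m-1)^{1/2}$. Both terms of $C_{\alpha\beta}$ have the form $\operatorname{tr}(K^{\rm T}WK)$, with $K=b$ or $K=L$. In both cases Condition 1 gives $\||K-K_0|\|_6=O(r_n)$ and $\||K_0|\|_6=O(1)$. Moreover
$$
|\operatorname{tr}(K^{\rm T}WK)-\operatorname{tr}(K_0^{\rm T}W_0K_0)|\le\epsilon_n^{-1}|K-K_0|(|K|+|K_0|)+\epsilon_n^{-2}|M-M_0|\,|K_0|^2.
$$
By Hölder's inequality, $\|\Theta_n-\Theta_{n0}\|_2=O(r_n/\epsilon_n^2)\to0$. Also $\|\Theta^*_n-\Theta^*_{n0}\|_2=O(r_n)$.

*The limit.* Fix a pair, and put $u=u_{\alpha\beta}$, $U=Xu$ and
$$
\Pi=X_J(X_J^{\rm T}X_J+\epsilon_nI)^{-1}X_J^{\rm T}.
$$
Let $\hat H$ be the sample covariance operator of the $\phi(Z_i)$ in $I_\alpha\cup I_\beta$. Then $b_0=X_J^{\rm T}U$ and $N_0=X_J^{\rm T}\hat HX_J$, so this pair contributes
$$
\langle U,(I-\Pi)U\rangle+\operatorname{tr}(\Pi\hat H)\tag{A·1}
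$$
to the average $\Theta_{n0}$. Since $0\le\Pi\le I$, this lies between 0 and $|U|^2+\operatorname{tr}\hat H$, which is bounded in $L^6$.

The $X_\alpha$ are the deviations from their average of the $v$ independent sums $m^{-1/2}\sum_{i\in I_\alpha}\phi(Z_i)$. Hence $X$ converges in law to $\Xi$. Also $\hat H\to H$ in probability in Hilbert–Schmidt norm.

The range of $\Xi_J$ is $\Xi(\{1,u\}^\perp)$, and almost surely $\Xi_J$ has rank $\min(v-2,\dim\mathcal H)$. At such a point, $\Pi\to P_u$ as $(X_J,\epsilon_n)\to(\Xi_J,0)$. This is immediate if the rank is $v-2$. Otherwise it follows from $\Pi=X_JX_J^{\rm T}(X_JX_J^{\rm T}+\epsilon_nI)^{-1}\to I$.

Therefore, in law and with their first two moments,
$$
\Theta_n\to\Theta=\operatorname{ave}\,t(u_{\alpha\beta}),\qquad \Theta_n^*\to\Theta^*=(v-1)^{-1}|\Xi|^2.
$$
The variable $\Theta^*$ is the average of $v-1$ independent squared norms of $N(0,H)$ vectors. Its variance is $(v-1)^{-1}\gamma_1$.

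*The conditional mean.* The variance formula for sampling without replacement gives
$$
E(\Theta^*_{n0}\mid\mathcal Z_n)=(n-1)^{-1}\sum_i|\phi(Z_i)-F_n\phi|^2,
$$
which tends to $\operatorname{tr}H$ in $L^2$. By Theorem 6·1, $E(\Theta_n\mid\mathcal Z_n)=E(\Theta^*_n\mid\mathcal Z_n)$, and this has the same limit. Its variance therefore tends to zero. It follows that $E\{\operatorname{var}(\Theta_n\mid\mathcal Z_n)\}\to\kappa_v$ and $E\{\operatorname{var}(\Theta_n^*\mid\mathcal Z_n)\}\to(v-1)^{-1}\gamma_1$. Theorem 6·1(b) completes the proof.

### A·3. *An auxiliary inequality*

**LEMMA A·1.** *Let $R$ be a nonnegative trace-class operator. Let $q_1,q_2$ be obtained by Gram–Schmidt orthonormalization of two independent $N(0,R)$ vectors, a zero vector being left as zero. Then $E|Rq_2|^2\le E|Rq_1|^2$.*

We use the following result of Norris, Rogers & Williams (1986). Let $\Gamma_t$ solve the Stratonovich equation $d\Gamma_t=(\circ\,dB_t)\Gamma_t$ with $\Gamma_0=I$, where $B_t$ is a $d\times d$ matrix of independent Brownian motions. Let $K$ be an invertible matrix with distinct singular values. Then the logarithms $\omega_1(t)>\dots>\omega_d(t)$ of the singular values of $\Gamma_tK$ never collide, and they satisfy
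$$
d\omega_i=d\beta_i+\tfrac12\sum_{l\ne i}\coth(\omega_i-\omega_l)\,dt\tag{A·2}
$$
for independent Brownian motions $\beta_i$. Moreover $\omega_i(t)/t\to(d+1-2i)/2$ almost surely. The comparison of gaps below is the analogue of a known comparison for Dyson Brownian motion; see Mangoubi & Vishnoi (2023).

*Proof.* If $R$ has rank at most one, then $q_2=0$. Otherwise, by truncation, perturbation and bounded convergence, we may assume that $R=\operatorname{diag}(e^{2\omega_i})$ with $\omega_1>\dots>\omega_d$ and $d\ge2$.

Let $O_j$ consist of the first $j$ columns of a Haar orthogonal matrix $O$, and put
$$
\Lambda_j(\omega)=\tfrac12E\log\det(O_j^{\rm T}RO_j),\qquad \Lambda=2\Lambda_1-\Lambda_2.
$$
The derivative $\partial\Lambda_j/\partial\omega_i$ is the expected $i$th diagonal entry of the projection on the range of $R^{1/2}O_j$. For $j=1,2$ this range has the law of the span of $q_1,\dots,q_j$. Hence $E|Rq_1|^2-E|Rq_2|^2$ is the derivative of $\Lambda$ in the direction $(e^{4\omega_i})$. Moving in this direction increases every gap $\omega_i-\omega_{i+1}$. So it suffices to show that $\Lambda(\omega')\ge\Lambda(\omega)$ whenever each gap of $\omega'$ is at least the corresponding gap of $\omega$.

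Let $\omega(t)$ and $\zeta(t)$ be the ordered logarithmic singular values of $\Gamma_tR^{1/2}$ and $\Gamma_t$. They are integrable, since $\Gamma_t$ and its inverse solve linear equations. Also $|\omega_i(t)-\zeta_i(t)|\le\max_l|\omega_l|$, so the gaps of $\zeta(t)$ tend to infinity.

The law of $\Gamma_t$ is invariant under orthogonal conjugation. We may therefore write, in law, $\Gamma_t^{\rm T}\Gamma_t=Oe^{2\zeta(t)}O^{\rm T}$, with $O$ independent of the diagonal matrix $e^{\zeta(t)}$. Then $\exp\{2\sum_{i\le j}\omega_i(t)\}$ is the largest eigenvalue of the $j$th exterior power of $e^{\zeta(t)}O^{\rm T}ROe^{\zeta(t)}$. Its ratio to $\exp\{2\sum_{i\le j}\zeta_i(t)\}$ tends to $\det(O_j^{\rm T}RO_j)$ as the gaps diverge. By bounded convergence,
$$
\Lambda(\omega)=\lim_{t\to\infty}\big[E\{\omega_1(t)-\omega_2(t)\}-E\{\zeta_1(t)-\zeta_2(t)\}\big].\tag{A·3}
$$

The drift in (A·2) is locally Lipschitz away from collisions, so we can solve the equation from $\omega$ and from $\omega'$ with the same Brownian motions. The drift of the gap $g_i=\omega_i-\omega_{i+1}$ is
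$$
\coth g_i+\tfrac12\sum_{l\ne i,i+1}\{\coth(g_i+h_{il})-\coth h_{il}\}.
$$
Here $h_{il}$ is the distance from $\omega_l$ to the nearer of $\omega_i$ and $\omega_{i+1}$, which is a sum of other gaps. Since $\coth$ is convex on $(0,\infty)$, this drift is nondecreasing in every $g_j$ with $j\ne i$.

The noise cancels in the difference $\delta(t)$ of the two vectors of gaps. Thus $\delta$ solves a linear differential equation whose coefficient matrix is continuous in $t$ and has nonnegative off-diagonal entries. Such an equation preserves the nonnegative orthant, so $\delta(t)\ge0$ for all $t$. Now (A·3) gives $\Lambda(\omega')\ge\Lambda(\omega)$. ∎

### A·4. *Proof of Theorem 6·2(c), (d) and (e)*

Put $k=v-1$. Take a sequence of independent $N(0,H)$ vectors, with Gram–Schmidt vectors $q_1,q_2,\dots$. Let $Q_j$ project on the orthogonal complement of the first $j$ of them, and define
$$
R_j=Q_jHQ_j,\qquad f_j=E\operatorname{tr}R_j^2,\qquad \xi_j=\langle q_j,R_{j-1}q_j\rangle,\qquad \eta_j=|R_{j-1}q_j|^2.
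$$
Given the first $j-1$ vectors, $q_j$ is the direction of a $N(0,R_{j-1})$ vector. We have $f_0=\gamma_1/2$, $\xi_j^2\le\eta_j$, and
$$
\operatorname{tr}R_j=\operatorname{tr}R_{j-1}-\xi_j,\qquad \operatorname{tr}R_j^2=\operatorname{tr}R_{j-1}^2-2\eta_j+\xi_j^2.\tag{A·4}
$$
Also $\eta_{j+1}\le|R_{j-1}q_{j+1}|^2$. Lemma A·1, applied conditionally to $R_{j-1}$, therefore gives $E\eta_{j+1}\le E\eta_j$. By (A·4), $f_{j-1}-f_j\ge E\eta_j$. Hence
$$
f_j\ge f_{k-1}+(k-1-j)E\eta_{k-1}\qquad(0\le j\le k-1).\tag{A·5}
$$

*Covariance of two contrasts.* As in Epperly et al. (2024), we condition on all but two directions. Let $u,u'$ be unit vectors in $1^\perp$. Write $u'=cu+su^\perp$, where $u^\perp$ is a unit vector orthogonal to $1$ and $u$, and $c^2+s^2=1$. Condition on the restriction of $\Xi$ to $\{1,u,u^\perp\}^\perp$, and let $Q$ project on the orthogonal complement of its image. Then $R=QHQ$ has the law of $R_{k-2}$, and $U=Q\Xi u$ and $V=Q\Xi u^\perp$ are conditionally independent $N(0,R)$ vectors. We have
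$$
t(u)-\operatorname{tr}H=\Delta_0-\Delta_1,\qquad \Delta_0=|U|^2-\operatorname{tr}R,\qquad \Delta_1=\frac{\langle U,V\rangle^2-\langle V,RV\rangle}{|V|^2},
$$
with $\Delta_1=0$ if $R=0$. The same formula holds for $t(u')$, with $\Delta_0',\Delta_1'$ computed from $(cU+sV,\,-sU+cV)$.

Given $R$ and $V$, the variable $\Delta_1$ has mean zero and is even in $U$. The covariance formula for normal quadratic forms gives
$$
E(\Delta_0\Delta_0')=2c^2f_{k-2},\qquad E(\Delta_1\Delta_0')=E(\Delta_0\Delta_1')=2c^2E\eta_{k-1},\qquad E\Delta_1^2=E\Delta_1'^2=2E\xi_{k-1}^2.
$$
By the Cauchy–Schwarz inequality and (A·4),
$$
\operatorname{cov}\{t(u),t(u')\}\le2c^2f_{k-1}+2(1-c^2)E\xi_{k-1}^2,\tag{A·6}
$$
with equality only if $\Delta_1=\Delta_1'$ almost surely. By (2·1), the average of $c^2=(u^{\rm T}u')^2$ over two independently chosen pairs of folds is $1/k$. Therefore
$$
\kappa_v\le\frac2k\{f_{k-1}+(k-1)E\eta_{k-1}\}.\tag{A·7}
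$$

*Part (e).* If $\operatorname{rank}H\le k-1$, then $P_u$ is almost surely the identity on the range of $H$, and $t(u)=\operatorname{tr}H$. For the converse, note that $k\Theta^*$ is $|\Xi u|^2$ plus a function of the restriction of $\Xi$ to $\{1,u\}^\perp$. Given that restriction, $t(u)$ has mean $\operatorname{tr}H$. Hence
$$
\operatorname{cov}(\Theta,\Theta^*)=2k^{-1}E\operatorname{tr}(Q_{k-1}H^2).
$$
This is positive if $\operatorname{rank}H\ge k$, and then $\kappa_v>0$.

*Part (c).* By (A·5) with $j=0$, the right-hand side of (A·7) is at most $2f_0/k=\gamma_1/k$. In view of (e), it remains to show that (A·6) is strict when $\operatorname{rank}H\ge k$ and $s\ne0$.

In this case $R$ has rank at least two. Regard $\Delta_1$ and $\Delta_1'$ as functions of $(U,V)$, both arguments ranging over the closure of the range of $R$. Fix $U$ with $|U|^2>\operatorname{tr}R$. The function $\Delta_1'$ is continuous at $(U,0)$. But $\Delta_1$ has a positive limit as $V\to0$ parallel to $U$, and a nonpositive limit as $V\to0$ along a direction orthogonal to $U$. The two functions therefore differ on a nonempty open set, which has positive probability.

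*Part (d).* Let $V\sim N(0,R)$ with $R\ne0$, and put $\xi=\langle V,RV\rangle/|V|^2$ and $\eta=|RV|^2/|V|^2$. The map $V\mapsto\xi V$ is Lipschitz, and $\nabla\xi=2(RV-\xi V)/|V|^2$. Normal integration by parts gives
$$
\operatorname{tr}R^2=E\langle V,\xi V\rangle=E\{\xi\operatorname{tr}R+2(\eta-\xi^2)\}.
$$
Put $\Psi(R)=\frac12(\operatorname{tr}R)^2+\operatorname{tr}R^2$. This identity and (A·4) yield
$$
E\Psi(R_j)-E\Psi(R_{j+1})=f_j+\tfrac12E\xi_{j+1}^2,
$$
and so $\sum_jf_j\le\Psi(H)$. On the other hand, summing (A·5) gives
$$
\sum_{j=0}^{k-1}f_j\ge\tfrac12k\{f_{k-1}+(k-1)E\eta_{k-1}\}.
$$
With (A·7) we obtain $\kappa_v\le4\Psi(H)/k^2$, as required.

### A·5. *Proof of Corollary 6·3*

Multiply $\tau$ by a smooth radial cut-off which equals one near $F\psi$ and is supported inside the ball of Condition 2. By the bounded differences inequality, the mean of $\psi$ over the whole sample or over any one training set leaves a fixed neighbourhood of $F\psi$ with exponentially small probability. The cut-off therefore changes $s_n$, $\mathrm{CV}_{nn}$, $\mathrm{CV}^*_{nv}$ and $\overline{\mathrm{CV}}_{nv}$ by exponentially small amounts in $L^2$. So we may assume that the three derivatives are bounded everywhere.

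Write $n_0=n-m$, $\psi_i=\psi(Z_i)$ and $\hat\mu=F_n\psi$. Let $(i,j)$ be a uniformly random ordered pair of distinct indices, and let $S$ be a uniformly random set of $n_0-1$ other indices. Put $\mu_S=n_0^{-1}\sum_{l\in S}\psi_l$, and let $E_*$ denote expectation given the data. Since $\bar F_{n1}-F_n=(n_0/n)(\bar F_{n1}-F_{n1})$,
$$
\begin{aligned}
\overline{\mathrm{CV}}_{nv}-A_n&=(n_0/n)E_*\{\tau(Z_i,\mu_S+\psi_j/n_0)-\tau(Z_i,\mu_S+\psi_i/n_0)\}\\
&=n^{-1}E_*\{\tau'(Z_i,\mu_S)(\psi_j-\psi_i)\}+O(n^{-2}).
\end{aligned}
$$
Given the data and $(i,j)$, both the mean and the mean square of $\mu_S-\hat\mu$ are $O(n^{-1})$. A second-order expansion of $\tau'$ lets us replace $\mu_S$ by $\hat\mu$ with a further error $O(n^{-2})$. Averaging over $j$ gives
$$
\overline{\mathrm{CV}}_{nv}-A_n=(n-1)^{-1}E_*\{\tau'(Z_i,\hat\mu)(\hat\mu-\psi_i)\}+O(n^{-2}).
$$
Deleting $Z_i$ changes $\hat\mu$ by $(\hat\mu-\psi_i)/(n-1)$, so $\mathrm{CV}_{nn}-A_n$ has the same expansion. Thus $\overline{\mathrm{CV}}_{nv}-\mathrm{CV}_{nn}=O(n^{-2})$, uniformly in the data.

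Both $\mathrm{CV}_{nn}$ and $s_n$ are within $O(n^{-1/2})$ of $FT(\cdot,F)$ in $L^2$. Hence the variances of $\overline{\mathrm{CV}}_{nv}-s_n$ and $\mathrm{CV}_{nn}-s_n$ differ by $O(n^{-5/2})$, and Theorem 6·2(b) applies.

### A·6. *Proof of Theorem 6·4*

The calculation in § A·1 gives conditional mean $N$ for $b'b^{\rm T}$, which proves the first assertion. The perturbation bound in § A·2 applies equally to the bilinear forms $\operatorname{tr}(K^{\rm T}WK')$, so we may set both remainders to zero. We may also replace $\chi$ by its projection on the range of $H$, which is finite-dimensional. The contribution (A·1) becomes
$$
\Big\langle\sum_i(xu)_i\chi(Z_i),\,(I-\Pi)U\Big\rangle+\operatorname{tr}(\Pi\hat H_1),
$$
where $\hat H_1$ is the sample cross-covariance of $\phi$ and $\chi$ on $I_\alpha\cup I_\beta$. This is bounded in $L^6$. Since $\operatorname{rank}H\le v-2$, we have $\Pi\to I$ in probability on the range of $H$. Hence $\Theta_n\to F\langle\chi,\phi\rangle$ in $L^2$, and $E\{\operatorname{var}(\Theta_n\mid\mathcal Z_n)\}\le\operatorname{var}\Theta_n\to0$.

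### A·7. *Proof of Proposition 6·5*

This is a quantitative form of the usual argument for M-estimators (van der Vaart, 1998, Theorem 5.23). Fix the partition, put $\lambda=\log n$, and let $O^*$ denote a bound up to a power of $\lambda$.

The function $g(z,\cdot)$ is Lipschitz uniformly in $z$ and vanishes at zero. By compactness, the bound on $Fg(\cdot,t)^2$ holds whenever $\theta_0+t\in\Omega$. Apply Bernstein's inequality on an $n^{-2}$-net of $\Omega$, which has polynomial size, and extend to all $t$ by the Lipschitz property. With probability $1-O(n^{-q})$ for every $q$, we obtain
$$
\begin{gathered}
|(G-F)\dot\ell|\le\lambda n^{-1/2},\qquad |(G-F)g(\cdot,t)|\le C\lambda^2(n^{-1/2}|t|^{1+a}+n^{-1}|t|+n^{-2}),\\
Gg(\cdot,t)^2\le C\lambda^2(|t|^{2+2a}+n^{-1}|t|^2+n^{-2})
\end{gathered}\tag{A·8}
$$
for all $t$ and all $G=\bar F_{n\alpha}$. By averaging, the same bounds hold for $F_n$ and the $F_{n\alpha}$. We work on this event.

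Let $G$ be $F_n$ or $F_{n\alpha}$, and put $t_G=\theta(G)-\theta_0$. The empirical criterion at $\theta_0+t$, less its value at $\theta_0$, is
$$
\rho(\theta_0+t)-\rho(\theta_0)+t^{\rm T}(G-F)\dot\ell+(G-F)g(\cdot,t).\tag{A·9}
$$
By compactness and uniqueness, $\rho(\theta_0+t)-\rho(\theta_0)\ge c|t|^2$ for some $c>0$. Since (A·9) is nonpositive at $t_G$, the bounds (A·8) give $|t_G|=O^*(n^{-1/2})$. For $t$ of this size, (A·9) equals
$$
\tfrac12t^{\rm T}Dt+t^{\rm T}(G-F)\dot\ell+O^*(n^{-1-a/2}).
$$
Comparing $t_G$ with the minimizer of the quadratic gives
$$
t_G=-D^{-1}(G-F)\dot\ell+O^*(n^{-1/2-a/4}).
$$
The weight of $F_{n\alpha}-F_n$ at $Z_i$ is $-x_{i\alpha}/\{(v-1)m^{1/2}\}$. Therefore
$$
(v-1)m^{1/2}(t_{F_{n\alpha}}-t_{F_n})=D^{-1/2}X_\alpha+\delta_\alpha,\qquad |\delta_\alpha|=O^*(n^{-a/4}),
$$
and (6·1) holds with
$$
e_{i\alpha}=\dot\ell(Z_i)^{\rm T}\delta_\alpha+(v-1)m^{1/2}\{g(Z_i,t_{F_{n\alpha}})-g(Z_i,t_{F_n})\}.
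$$
For any function $h$ we have $\sum_ix_{i\beta}h(Z_i)=m^{1/2}(\bar F_{n\beta}-F_n)h$. So (A·8) shows that both random quantities in the definition of $r_n$ are $O^*(n^{-a/4})$.

Off the event, they are bounded by a power of $n$, and so they contribute negligibly to the $L^6$ norms. The moment condition on $A_n-s_n$ follows from the Lipschitz property and $F\ell(\cdot,\theta_0)^2<\infty$. For $\ell_1$, add its bounds (A·8) to the event and repeat the last step.

### A·8. *Proof of Theorem 6·6*

The comparison of Wishart laws with $d$ and $d+2$ degrees of freedom under adaptive queries is taken from Swartworth & Woodruff (2023), who build on Braverman et al. (2020). We combine it with the inequality of Chapman & Robbins (1951).

Let $\tilde Z$ be the centred $n\times d$ data matrix and put $\Sigma_0=\tilde Z\tilde Z^{\rm T}$. This is a standard Wishart matrix on $1^\perp$ with $d$ degrees of freedom. For $h=w-n^{-1}1$, the vector of loss differences is
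$$
-\Sigma_0h+\tfrac12(h^{\rm T}\Sigma_0h)1.
$$
For $n>k$ we may therefore suppose that the procedure observes $\Sigma_0q_1,\dots,\Sigma_0q_k$, for adaptively chosen orthonormal vectors $q_j\in1^\perp$. Define
$$
c_j=q_j^{\rm T}\Sigma_{j-1}q_j,\qquad \Sigma_j=\Sigma_{j-1}-\Sigma_{j-1}q_jq_j^{\rm T}\Sigma_{j-1}/c_j.
$$
The difference $\Sigma_0-\Sigma_{j-1}$ is known after $j-1$ queries, so the $j$th query is equivalent to observing $\Sigma_{j-1}q_j$. By induction and the Bartlett decomposition, given the past,
$$
\Sigma_{j-1}q_j=c_jq_j+c_j^{1/2}\zeta_j,\qquad c_j\sim\chi^2_{d-j+1}.
$$
Here $\zeta_j$ is standard normal on $\{1,q_1,\dots,q_j\}^\perp$, the matrix $\Sigma_j$ is standard Wishart on that space with $d-j$ degrees of freedom, and $c_j,\zeta_j,\Sigma_j$ are independent.

Only the laws of the $c_j$ depend on $d$. The likelihood ratio of the observations in dimension $d+2$ to those in dimension $d$ is thus $L=\prod_{j=1}^kc_j/(d-j+1)$, and
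$$
\operatorname{var}_dL=\frac{(d+1)(d+2)}{(d-k+1)(d-k+2)}-1=\frac{k(2d-k+3)}{(d-k+1)(d-k+2)}.
$$

Put $\vartheta_n=n(S_n-A_n)$, which is a function of the observations and the randomization. We may assume that it has a finite second moment in dimension $d$, since otherwise the mean square in (6·2) is infinite. Direct calculation gives $nE_d(s_n-A_n)=d$. The assumption on the bias then yields
$$
\operatorname{cov}_d(\vartheta_n,L)=E_{d+2}\vartheta_n-E_d\vartheta_n\to2.
$$
By the Cauchy–Schwarz inequality, $\liminf\operatorname{var}_d\vartheta_n\ge4/\operatorname{var}_dL$. Finally $\mathrm{CV}_{nn}=\{n/(n-1)\}^2A_n$, so $n(\mathrm{CV}_{nn}-A_n)\to d$ in $L^2$. This proves (6·2).
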